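# A Short Proof that the MID Algorithm for Missing Data is Sound

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are missing not at random, their joint distribution can sometimes be recovered from a graphical model of the missingness process. Shpitser, Mohan and Pearl gave a recursive algorithm for this task, **MID**, and proved it sound by following families of counterfactual distributions through the recursion. We give a short, self-contained proof of the same theorem. Its induction hypothesis is one equation: every table the algorithm computes is a margin of a product of some of the original factors of the model. The equation is preserved by summing out factors in one recursive case, and by cancelling a common factor in the other. The proof uses no counterfactuals, d-separation or imported identification results, and it applies wherever the returned formula is defined.

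## 1 INTRODUCTION

The complete records in a data set need not resemble the incomplete ones, so inference from them depends on assumptions about why values are missing. The classical assumption is that data are missing at random [7]. Missingness graphs [4] express many other assumptions, some of which still determine the joint distribution.

Shpitser, Mohan and Pearl [8] gave an algorithm, **MID**, that searches such a graph for a formula for this distribution. Their main result (Theorem 4 in [8]) says that any formula it returns is correct. Their proof represents each subproblem by a family of counterfactual distributions and maintains three properties of that family. It uses ten lemmas, and imports the g-formula, the consistency property, and the district factorization of [10].

In this paper, we prove the theorem directly from the factorization of the model. We fix the factors once, and show that the recursion only discards some of them and sets some indicators to zero. There is then no need to build a model for each subproblem, to prove a Markov property for it, or to check that the factor being sought is unchanged.

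Sections 2 and 3 set out the notation and the model. Section 4 states the problem and reviews earlier work. Section 5 gives the algorithm and the proof, and section 6 traces an example. Section 7 treats zero probabilities, and section 8 compares the two proofs.

## 2 PRELIMINARIES

Capital letters denote variables and lower case letters their values, with bold type for sets. As in [8], marginalization is summation, and we take variables to be discrete.

### 2.1 GRAPH THEORY AND NOTATION

Fix a directed acyclic graph (DAG) $\mathcal G$ and a topological order $\prec$. Parents, $\mathrm{pa}(\cdot)$, always refer to $\mathcal G$. For a vertex set $\mathbf B$, let $\mathcal G_{\mathbf B}$ be the induced subgraph, and $\mathrm{nd}_{\mathbf B}(V)$ the non-descendants of $V$ in it. A vertex is its own ancestor and descendant. A set $\mathbf T\subseteq\mathbf B$ is *ancestral in* $\mathbf B$ if $\mathrm{pa}(\mathbf T)\cap\mathbf B\subseteq\mathbf T$.

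The algorithm in [8] is phrased in terms of latent projections, which we recall only in order to translate it. Let $\mathbf H\subseteq\mathbf B$ be a set of *hidden* vertices. Add to $\mathcal G_{\mathbf B}$ a set $\mathbf W$ of *fixed* vertices outside $\mathbf B$, with their edges into $\mathbf B$. The *projection* has vertex set $(\mathbf B\setminus\mathbf H)\cup\mathbf W$. It has an edge $U\to V$ if there is a directed path from $U$ to $V$ with hidden interior. It has an edge $U\leftrightarrow V$ if there is a path $U\leftarrow\cdots\leftarrow M\to\cdots\to V$ with hidden interior.

The *district* $\mathbf D$ of $R\in\mathbf B\setminus\mathbf H$ is its connected component under bidirected edges. Its *clan* $\mathbf C$ is the set of ancestors of $\mathbf D$ in $\mathcal G_{\mathbf D\cup\mathbf H}$, so that $\mathbf D=\mathbf C\setminus\mathbf H$. Call an edge $M\to U$ of $\mathcal G_{\mathbf B}$ *hidden* if $M\in\mathbf H$.

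**Lemma 1** *Suppose each $M\in\mathbf H$ has a child $\sigma(M)\in\mathbf B\setminus\mathbf H$. Then $\mathbf C$ is the connected component of $R$ under hidden edges, with directions ignored. A vertex of $(\mathbf B\cup\mathbf W)\setminus\mathbf C$ is a parent of $\mathbf D$ in the projection if and only if it is in $\mathrm{pa}(\mathbf C)$.*

*Proof:* Let $\mathbf K$ be that component. A path defining a bidirected edge consists of hidden edges, as does a directed path in $\mathcal G_{\mathbf D\cup\mathbf H}$ up to its first vertex in $\mathbf D$. So $\mathbf C\subseteq\mathbf K$. Put $\sigma(U)=U$ for $U\notin\mathbf H$. For a hidden edge $M\to U$, the vertices $\sigma(M)$ and $\sigma(U)$ are equal or joined by a bidirected edge. So $\sigma(\mathbf K)\subseteq\mathbf D$, which gives $\mathbf K\subseteq\mathbf C$.

A directed path into $\mathbf D$ with hidden interior lies in $\mathbf C$ after its first vertex. Conversely, a parent $U\notin\mathbf C$ of $U'\in\mathbf C$ is not hidden, so the projection contains $U\to\sigma(U')$. □

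## 3 MISSINGNESS GRAPHS AND THEIR FACTORS

Let $\mathbf X=\mathbf O\cup\mathbf M$, where $\mathbf O$ is always observed and $\mathbf M$ may be missing. Each $M\in\mathbf M$ has a binary *indicator* $R_M$ and a *proxy* $S_M$. Write $\mathbf R_{\mathbf L}$ and $\mathbf S_{\mathbf L}$ for those of $\mathbf L\subseteq\mathbf M$, and $\mathbf R$ and $\mathbf S$ for all of them.

**Definition 1** *A missingness graph is a DAG $\mathcal G$ on $\mathbf A=\mathbf X\cup\mathbf R\cup\mathbf S$ in which $\mathbf X$ is ancestral, and each $S_M$ has parents $\{M,R_M\}$ and no children. Its model consists of the distributions*

$$p(\mathbf A)=\prod_{V\in\mathbf A}p(V\mid\mathrm{pa}(V))\tag{1}$$

*whose proxy factors set $S_M=M$ if $R_M=0$, and $S_M=\text{missing}$ if $R_M=1$.*

The model in [8] also contains counterfactual variables. Its factual variables obey the same proxy rule and the local Markov property, which gives (1) by the chain rule. A proof of soundness under Definition 1 therefore covers every element of that model.

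Fix the factors in (1), choosing any distribution for a non-proxy variable at parent values of probability zero. For $\mathbf B\subseteq\mathbf A$, put

$$p_{\mathbf B}=\prod_{V\in\mathbf B}p(V\mid\mathrm{pa}(V)),\qquad p_{\mathbf B}(\mathbf T)=\sum_{\mathbf B\setminus\mathbf T}p_{\mathbf B}\quad(\mathbf T\subseteq\mathbf B).$$

Then

$$p_{\mathbf B}(\mathbf T)=p_{\mathbf T}\qquad\text{if }\mathbf T\text{ is ancestral in }\mathbf B.\tag{2}$$

To see this, sum out $\mathbf B\setminus\mathbf T$ in decreasing order. When its turn comes, each variable occurs only in its own factor, which sums to one. The case $\mathbf T=\emptyset$ shows that $p_{\mathbf B}$ is a distribution on $\mathbf B$ for any values of the other variables.

## 4 RECOVERABILITY

The task is to express $p(\mathbf X)$ in terms of the *manifest distribution* $p(\mathbf O,\mathbf R,\mathbf S)$. For a value $\mathbf x$ of $\mathbf X$, let $\mathbf x^*$ be the assignment $\mathbf X=\mathbf x$, $\mathbf R=\mathbf 0$, $\mathbf S=\mathbf x_{\mathbf M}$.

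The event $\mathbf S=\mathbf x_{\mathbf M}$ forces $\mathbf M=\mathbf x_{\mathbf M}$. At $\mathbf x^*$ the proxy factors equal one, and by (2) the factors of $\mathbf X$ multiply to $p(\mathbf x)$. This gives the familiar identity

$$p(\mathbf O=\mathbf x_{\mathbf O},\mathbf R=\mathbf 0,\mathbf S=\mathbf x_{\mathbf M})=p(\mathbf x)\prod_{R\in\mathbf R}\pi_R(\mathbf x),\qquad\pi_R(\mathbf x)=p(R=0\mid\mathbf x^*_{\mathrm{pa}(R)}).\tag{3}$$

It is thus enough to find each *propensity* $\pi_R$.

### 4.1 KNOWN RESULTS

Mohan, Pearl and Tian [4] used (3) for graphs without edges between indicators. **MID** permits such edges, and the only earlier proof of its soundness that we know is the one in [8].

The closest later work is by Tian [9], who treated recoverability without causal notions, as we do. His soundness theorem concerns a different algorithm, and its proof imports the district factorization. Bhattacharya et al. [1] showed that **MID** is incomplete, and gave a more general procedure built on the fixing operations of nested Markov models. Guo and Nabi [3] gave a tree-based algorithm for models with $p(\mathbf X)$ unrestricted, whereas **MID** can exploit restrictions on $p(\mathbf X)$. Nabi et al. [5] characterized recoverability of the larger distribution $p(\mathbf X,\mathbf R)$. Their condition excludes some graphs on which **MID** succeeds, including the one in section 6.

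Our algebra comes from Tian and Pearl [10]. The observed margins of $p_{\mathbf B}$ are their $Q$-factors, and (2) and Lemma 2 below are forms of their Lemmas 1 and 2. Evans [2] organizes the nested Markov property around the same two operations. Tian and Pearl prove their second lemma by an induction over all districts together. We instead separate one clan from everything else and cancel; a similar separation appears in [6]. Our contribution is the reduction of the whole soundness theorem to these elementary calculations.

## 5 THE RECOVERABILITY ALGORITHM

**MID** finds each propensity with a subroutine **DIR**. A call to **DIR** has a vertex set $\mathbf B$, a hidden subset $\mathbf H$, and a table $q$. The arguments of $q$ are the observed variables $\mathbf V=\mathbf B\setminus\mathbf H$ and the fixed variables $\mathbf W=\mathrm{pa}(\mathbf B)\setminus(\mathbf B\cup\mathbf R)$. Margins and conditionals of $q$ are taken with $\mathbf W$ held constant. Let $\mathrm{pre}(V)=\{U\in\mathbf B\setminus\mathbf H:U\prec V\}$.

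---

**Algorithm 1** (from [8], in the present notation)

**MID.** For each $R\in\mathbf R$, let $\hat\pi_R=\mathbf{DIR}(\mathbf A,\mathbf M,p(\mathbf O,\mathbf R,\mathbf S),R)$. If any call fails, fail. Otherwise return

$$p(\mathbf O=\mathbf x_{\mathbf O},\mathbf R=\mathbf 0,\mathbf S=\mathbf x_{\mathbf M})\Big/\prod_{R\in\mathbf R}\hat\pi_R(\mathbf x).$$

**DIR**$(\mathbf B,\mathbf H,q,R)$. Use the first case that applies, and fail if none does.

1. *Base case.* Let $\mathbf P=\mathrm{pa}(R)\cap\mathbf H$ and $\mathbf E=(\mathrm{pa}(R)\cap\mathbf V)\cup\mathbf R_{\mathbf P}\cup\mathbf S_{\mathbf P}$. If $\mathbf R_{\mathbf P}\subseteq\mathrm{nd}_{\mathbf B}(R)\setminus\mathrm{pa}(R)$, return $q(R\mid\mathbf E)$ evaluated at $\mathbf x^*$.

2. *Ancestral case.* Let $\mathbf T$ be the smallest set that is ancestral in $\mathbf B$, contains $R$, and contains $S_M$ for each $M\in\mathbf T\cap\mathbf H$. If $\mathbf T\ne\mathbf B$, return **DIR**$(\mathbf T,\mathbf H\cap\mathbf T,q(\mathbf T\setminus\mathbf H),R)$.

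3. *Clan case.* Let $\mathbf C$ be the clan of $R$ and $\mathbf D=\mathbf C\setminus\mathbf H$. If $\mathbf D\neq\mathbf V$, let $\mathbf Z$ be the indicators in $\mathbf B\setminus\mathbf C$ with a child in $\mathbf C$, let $\mathbf L=\{M\in\mathbf H\cap\mathbf C:R_M\in\mathbf Z\}$, and let
$$q'=\mathbb 1[\mathbf L=\mathbf S_{\mathbf L}]\,\prod_{V\in\mathbf D}q(V\mid\mathrm{pre}(V))\Big|_{\mathbf Z=\mathbf 0}.$$
Return **DIR**$(\mathbf C,(\mathbf H\cap\mathbf C)\setminus\mathbf L,q',R)$.

---

In every call, $\mathbf B$ contains $S_M$ and $R_M$ for each $M\in\mathbf H$, so Lemma 1 applies with $\sigma(M)=S_M$. Indeed, if the ancestral case keeps $M$, it keeps $S_M$ and hence its parent $R_M$. If the clan case keeps $M$, it keeps $S_M$ by Lemma 1, and either keeps $R_M$ or moves $M$ to $\mathbf L$.

By Lemma 1, our $\mathbf Z$, $\mathbf L$ and new $\mathbf W$ in the clan case are the sets $\mathbf Z^\dagger$, $\mathbf M^o_{\mathbf D^\dagger}$ and $\mathbf Y^\dagger$ of [8]. The factor $\mathbb 1[\mathbf L=\mathbf S_{\mathbf L}]$ spells out the convention there that a newly observed variable is read from its proxy.

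Two points about evaluation are implicit in [8]. First, the formula for a new table may mention variables that are not among its arguments. We call these *idle* and allow them any values, chosen separately for each entry. Second, a conditional is a ratio of margins, and is undefined if its denominator is zero. An expression with an undefined term is undefined, except that a product with a zero factor is zero, as in the ordinary chain rule. Section 7 shows that the output is defined everywhere if $p(\mathbf X,\mathbf R)>0$.

### 5.1 SOUNDNESS

We need one probabilistic lemma. It says that the factors outside a clan cancel from the conditionals used in the clan case.

**Lemma 2** *Let $\mathbf C,\mathbf H\subseteq\mathbf B$, and suppose no hidden edge joins $\mathbf C$ and $\mathbf B\setminus\mathbf C$. For $V\in\mathbf C\setminus\mathbf H$, wherever the left side is defined,*

$$p_{\mathbf B}(V\mid\mathrm{pre}(V))=p_{\mathbf C}(V\mid\mathrm{pre}(V)\cap\mathbf C).$$

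*Proof:* Let $\mathbf T$ be either $\{U\in\mathbf B:U\preceq V\}$ or $\{U\in\mathbf B:U\prec V\}$. Then $\mathbf T$ is ancestral in $\mathbf B$, and $\mathbf T\cap\mathbf C$ is ancestral in $\mathbf C$. No variable of $\mathbf H$ occurs in both $p_{\mathbf T\cap\mathbf C}$ and $p_{\mathbf T\setminus\mathbf C}$, so (2) gives

$$p_{\mathbf B}(\mathbf T\setminus\mathbf H)=\sum_{\mathbf T\cap\mathbf H}p_{\mathbf T\cap\mathbf C}\;p_{\mathbf T\setminus\mathbf C}=p_{\mathbf C}\big((\mathbf T\cap\mathbf C)\setminus\mathbf H\big)\cdot g,\qquad g=\sum_{(\mathbf T\setminus\mathbf C)\cap\mathbf H}p_{\mathbf T\setminus\mathbf C}.\tag{4}$$

Since $V\in\mathbf C$, both choices of $\mathbf T$ give the same $g$. Divide the first identity by the second. □

This suffices for the main result.

**Theorem 1** (Theorem 4 of [8]) **MID** *is sound. That is, if it returns an expression for $\mathcal G$, then for every $p$ in the model of $\mathcal G$ that expression equals $p(\mathbf x)$ wherever it is defined.*

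*Proof:* We claim that in every call to **DIR**, each defined entry of the table satisfies

$$q=p_{\mathbf B}(\mathbf B\setminus\mathbf H),\quad\text{with all indicators outside }\mathbf B\text{ set to }0.\tag{5}$$

For the first call this follows from (1). Suppose it holds for the current call.

*Ancestral case.* By (2), the new table is $p_{\mathbf B}(\mathbf T\setminus\mathbf H)=p_{\mathbf T}(\mathbf T\setminus\mathbf H)$. This does not depend on $\mathbf B\setminus\mathbf T$, so (5) is preserved.

*Clan case.* By Lemmas 1 and 2, each defined factor $q(V\mid\mathrm{pre}(V))$ equals $p_{\mathbf C}(V\mid\mathrm{pre}(V)\cap\mathbf C)$. By the chain rule, their product is $p_{\mathbf C}(\mathbf D)$. This includes the case of a zero factor, since a margin of $p_{\mathbf C}(\mathbf D)$ then vanishes. Each indicator in $\mathrm{pa}(\mathbf C)\setminus\mathbf C$ is in $\mathbf Z$ or outside $\mathbf B$, and so has been set to $0$. In particular $\mathbf R_{\mathbf L}=\mathbf 0$, so $\mathbf L=\mathbf S_{\mathbf L}$ with probability one under $p_{\mathbf C}$. Hence $q'=p_{\mathbf C}(\mathbf D\cup\mathbf L)$, which is (5) for the new call. This proves the claim.

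*Base case.* Let $\mathbf N=\mathrm{nd}_{\mathbf B}(R)$. It contains $\mathrm{pa}(R)\cap\mathbf B$ and $\mathbf R_{\mathbf P}$. It therefore contains each proxy in $\mathbf S_{\mathbf P}$, since it contains both parents of that proxy. Thus $\mathbf E\subseteq\mathbf N$. Both $\mathbf N$ and $\mathbf N\cup\{R\}$ are ancestral in $\mathbf B$, so by (2),

$$p_{\mathbf B}(R,\mathbf N)=p(R\mid\mathrm{pa}(R))\;p_{\mathbf B}(\mathbf N).$$

Set $R$, $\mathbf E$ and all variables outside $\mathbf B$ to their values in $\mathbf x^*$, and sum over $\mathbf N\setminus\mathbf E$. Whenever $p_{\mathbf B}(\mathbf N)>0$, the proxies force $\mathbf P=\mathbf x_{\mathbf P}$, so the first factor on the right is $\pi_R(\mathbf x)$. We obtain $p_{\mathbf B}(R,\mathbf E)=\pi_R(\mathbf x)\,p_{\mathbf B}(\mathbf E)$ at $\mathbf x^*$. By (5), **DIR** returns $\pi_R(\mathbf x)$.

By (3), **MID** therefore returns $p(\mathbf x)$. □

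## 6 A WORKED EXAMPLE

Consider the example from section 6 of [8], with its variables renamed. Apart from the edges into the proxies $S_1$ and $S_2$, the graph is given by the factorization

$$p(M_1)\,p(M_2)\,p(O_1\mid M_1,M_2)\,p(O_2\mid O_1)\,p(R_2\mid M_1,O_2)\,p(R_1\mid M_2,O_2,R_2).$$

The base case does not apply to $R_2$ at first, because the indicator of its parent $M_1$ is its child. **DIR** makes three reductions, each of which discards factors.

1. The clan case discards the factor of $O_2$, which becomes fixed.
2. The ancestral case discards the factor of $O_1$, which now has no child in $\mathbf B$.
3. The clan case discards the factors of $M_2$, $R_1$ and $S_2$. It sets $R_1=0$, so $M_1$ becomes observed.

By (5), the last table is $p(M_1)\,p(R_2\mid M_1,O_2)\,\mathbb 1[M_1=S_1]$, and conditioning on $M_1$ gives $\pi_{R_2}$. For $R_1$ the first two reductions are the same. The third keeps the factors of $M_2$, $R_1$ and $S_2$, and sets $R_2=0$.

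## 7 ZERO PROBABILITIES

No positivity condition is stated in [8], and Theorem 1 asks only that the returned expression be defined. That requirement cannot be dropped.

Take two missing variables, with $M_2\to R_1\to R_2$ as the only edges other than those into proxies. **MID** succeeds on this graph. Now suppose that $R_2=R_1$ always and that $M_2$ is binary. Consider two distributions with the same $p(M_1)$:

| $p(M_2=1)$ | $p(R_1=0\mid M_2=1)$ | $p(R_1=0\mid M_2=0)$ |
|---|---|---|
| $1/2$ | $1/2$ | $1/2$ |
| $1/3$ | $3/4$ | $3/8$ |

They have the same manifest distribution, so no formula recovers both. The formula from **MID** conditions on the null event $\{R_1=1,R_2=0\}$. See [11] for the effect of such monotone missingness on recoverability.

Proxies create null events in every missingness model. The next result, which is not needed for Theorem 1, shows that these do no harm.

**Proposition 1** *If $p(\mathbf X,\mathbf R)>0$ everywhere, idle values can be chosen so that any expression returned by* **MID** *is defined at every $\mathbf x$.*

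*Proof:* All non-proxy factors are positive. We show by induction that every table is defined everywhere. Only the clan case needs an argument.

Fix an entry of $q'$. The proxies in $\mathbf B\setminus\mathbf C$ are childless, hence idle, and by Lemma 1 they have no parent in $\mathbf H\cap\mathbf C$. Give any values to the other idle variables and to $\mathbf H\setminus\mathbf C$, and give these proxies the values their parents dictate. For each $V\in\mathbf D$, this exhibits a positive term of $g$ in (4). If the earlier factors of the product are defined, the denominator of $q(V\mid\mathrm{pre}(V))$ is $g$ times their product, by (4) and (5). So the factors are defined up to and including the first zero, if there is one, and the entry is defined.

Finally, $p_{\mathbf B}$ is positive at $\mathbf x^*$, so each base case returns a defined and positive value. □

## 8 DISCUSSION AND CONCLUSIONS

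We have derived the soundness of **MID** from the single invariant (5). The table shows what replaces each part of the original argument.

| In [8] | Here |
|---|---|
| Reduction to an intervention (Lemmas 1 and 2, Corollary 1, the g-formula) | Equation (3) |
| Conditional fragments and their causal Markov property (Lemmas 3 and 4) | Not needed |
| Preservation of the propensity (Lemmas 5 and 6) | Not needed, as the factors never change |
| Ancestral margins (Lemmas 8 and 10) | Equation (2) |
| Clan margins (Lemma 7, consistency, the district factorization of [10]) | The cancellation (4) and the chain rule |
| Base case (Lemma 9, consistency) | Equation (2) and the proxy rule |

Our Lemma 1 serves only to translate the definitions of [8] into statements about the DAG.

The proof of Theorem 1 does not depend on the order in which the three cases are tried. Nor does it use the requirement that $\mathbf R_{\mathbf P}$ contain no parent of $R$. The base case may therefore be relaxed to $\mathbf R_{\mathbf P}\subseteq\mathrm{nd}_{\mathbf B}(R)$ in every call. For the first call, this is a condition of Tian [9, Proposition 2].

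## References

[1] Rohit Bhattacharya, Razieh Nabi, Ilya Shpitser, and James M. Robins. Identification in missing data models represented by directed acyclic graphs. In *Uncertainty in Artificial Intelligence*, 2019. arXiv:1907.00241.

[2] Robin J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018. arXiv:1501.02103.

[3] Anna Guo and Razieh Nabi. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.

[4] Karthika Mohan, Judea Pearl, and Jin Tian. Graphical models for inference with missing data. In *Advances in Neural Information Processing Systems 26*, pages 1277–1285, 2013.

[5] Razieh Nabi, Rohit Bhattacharya, and Ilya Shpitser. Full law identification in graphical models of missing data: Completeness results. In *International Conference on Machine Learning*, PMLR 119, 2020. arXiv:2004.04872.

[6] Martin Rabel and Jakob Runge. Symmetries and causality: Causal effect identification beyond IID data. arXiv:2609.03697, 2026.

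[7] Donald B. Rubin. Inference and missing data. *Biometrika*, 63:581–592, 1976.

[8] Ilya Shpitser, Karthika Mohan, and Judea Pearl. Missing data as a causal and probabilistic problem. In *Uncertainty in Artificial Intelligence*, pages 802–811, 2015.

[9] Jin Tian. Recoverability of joint distribution from missing data. arXiv:1611.04709, 2016. See also: Recovering probability distributions from missing data. In *Asian Conference on Machine Learning*, PMLR 77, pages 574–589, 2017.

[10] Jin Tian and Judea Pearl. On the testable implications of causal models with hidden variables. In *Uncertainty in Artificial Intelligence*, pages 519–527, 2002.

[11] Santtu Tikka and Juha Karvanen. Monotone missing data: A blessing and a curse. arXiv:2411.03848, 2024.
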